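# The $L_1$ Norm Is Nearly Optimal for Feature Selection among All Convex Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many irrelevant features a convex regularization method must select when it estimates an $s$-sparse vector from $n$ noisy linear measurements. Up to logarithmic factors, the answer is $s^2/n$. The lower bound holds for every design with at least $2n$ columns whose sparse eigenvalues are bounded below. It applies to every convex regularizer, including those tailored to the design, and it persists when the estimator is allowed a polynomially large error. The $L_1$ norm attains the bound on random designs. For these designs we also show that the obstruction survives arbitrarily strong signals and an oracle choice of the regularization parameter. The main proof compares volumes of slices of a convex body formed by the residuals of the estimator.

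## 1 Introduction

Regularization with the $L_1$ norm [15] is used both to estimate a sparse vector and to select features. Estimation is well understood: under a Restricted Eigenvalue assumption, the error is small for every sparse target [4]. Selection is more delicate, and requires an irrepresentable condition [22]. On a random design with $d$ columns, about $s\log d$ samples suffice for a target fixed in advance [18]. Coherence guarantees, which cover all $s$-sparse targets on one design [16], need about $s^2$ samples because of the Welch bound [19].

Argyriou [1] asked what other convex regularizers can achieve. For a class of sign-invariant penalties with bounded gradients, he bounded the error and the number of selected features, and observed that the bounds are best for the $L_1$ norm. This compares upper bounds within one class. It leaves open whether some other convex penalty, perhaps one built for the design at hand, selects far fewer irrelevant features.

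In this paper we determine the best possible number, up to logarithms. Let the design have $d\ge 2n$ columns and smallest $s$-sparse singular value at least $\kappa$. We prove that for every convex regularizer there is an $s$-sparse target on which, with high probability, either the prediction error exceeds $R$ times the noise level or the number of falsely selected features is at least

$$\left\lfloor \frac{c\,\kappa^4 s^2}{n\,\log^3(2dR/\kappa)}\right\rfloor .$$

Several points deserve mention:

- the regularizer need not be separable, symmetric, homogeneous or computable, and it may depend on the design (Theorem 4.1);
- on random designs Lasso makes $O(s^2\log d/n)$ false selections, so optimizing over both the convex penalty and the design, with $\kappa$ bounded below, gains only logarithmic factors (Corollary 4.1);
- the obstruction is due to convexity, since thresholding the Lasso solution removes all false selections and keeps the error polynomial (Corollary 3.1);
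- on random designs, the obstruction is not caused by weak coefficients or poor tuning (Theorem 4.2).

The closest earlier work is of two kinds. The first concerns false selections. Su, Bogdan and Candès [13] quantify them along the Lasso path, for Gaussian designs with $s$, $n$ and $d$ proportional. Song and Cheng [12] show that attaining the minimax error rate can force false selections. Chen, Li, Tian and Zhu [6] find an $s^2$ sample barrier for $L_\infty$ recovery when the signal and the noise are adversarial. The second kind gives lower bounds for classes of penalties: separable penalties [21], seminorms [3], and convex penalties under random design asymptotics [5, 14]. These bounds concern the error. We know of no earlier bound on the number of false selections that covers all convex regularizers.

## 2 Methodology

We observe

$$y=Xw^*+\nu, \tag{2.1}$$

where $X\in\mathbb R^{n\times d}$ is deterministic and $\nu\sim N(0,\sigma^2I_n)$. The columns $X_i$ are normalized to unit Euclidean norm. As in [1], $J(w)$ is the support of $w$ and $M(w)=|J(w)|$.

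### 2.1 Regularization and False Selections

For $\lambda>0$ we consider

$$\min\Big\{\tfrac12\|Xw-y\|^2+\lambda f(w):w\in\mathbb R^d\Big\}. \tag{2.2}$$

**Assumption 2.1.** *The function $f:\mathbb R^d\to\mathbb R$ is convex, and the minimum in (2.2) is always attained.*

Both $f$ and $\lambda$ may depend on $X$, $\sigma$ and $s$. For an integer $m$ and a number $R\ge1$, define the *success event*

$$\mathcal S_\lambda(m,R)=\big\{\text{some minimizer }\hat w\text{ has } |J(\hat w)\setminus J(w^*)|\le m \text{ and } \|X(\hat w-w^*)\|\le\sigma R\big\}.$$

Some requirement on the error is needed, since $\hat w=0$ selects nothing. We use two assumptions on the design.

**Assumption 2.2.** *For some $\kappa>0$, $\|Xw\|\ge\kappa\|w\|$ whenever $M(w)\le s$.*

This follows from the Restricted Eigenvalue assumption of [1, 4]. It implies $\kappa\le1$ and $s\le n$. Let

$$\delta=\max_{|S|\le 2s}\|X_S^\top X_S-I\|_{\rm op}.$$

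**Assumption 2.3.** *For a constant $C_0\ge 1$, $\delta^2\le C_0s\log d/n$. Moreover, for every $z\in\mathbb R^n$, at least $d/2$ columns satisfy $|\langle X_i,z\rangle|\ge\|z\|/(C_0\sqrt n)$.*

### 2.2 Examples

Assumption 2.1 covers all the regularizers of [1], such as the elastic net, order statistics and polyhedral penalties. It also covers every norm and every coercive convex function.

Suppose the columns are independent and uniform on the sphere, with $d\ge Cn$ and $n\ge Cs\log d$ for a large constant $C$. Then, with high probability, Assumption 2.3 holds with an absolute $C_0$ and $\delta<1/20$. In particular Assumption 2.2 holds with $\kappa=1/2$. The bound on $\delta$ is [17, Thm. 5.65]. For the second condition, each fixed $z$ satisfies $|\langle X_i,z\rangle|\ge\|z\|/(4\sqrt n)$ with probability at least $3/4$. The Vapnik–Chervonenkis inequality gives uniformity in $z$, because slabs have VC dimension $O(n)$.

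## 3 Sparsity Bounds

We first record what the $L_1$ norm achieves. The argument is of a standard type [4, 20], arranged to show the dependence on $\delta$.

**Theorem 3.1.** *Let $\delta<1/20$, $M(w^*)\le s$, $f=\|\cdot\|_1$ and $\lambda=4\sigma\sqrt{\log d}$. With probability at least $1-1/d$, every minimizer of (2.2) satisfies*

$$|J(\hat w)\setminus J(w^*)|\le400\,\delta^2s,\qquad \|X(\hat w-w^*)\|^2\le12\lambda^2s,\qquad\|\hat w-w^*\|_\infty\le2\lambda\sqrt s .$$

**Proof.** We work on the event $\|X^\top\nu\|_\infty\le\lambda/2$, which has probability at least $1-1/d$. Put $h=\hat w-w^*$, $E=X^\top X-I$ and $H=\max_{|T|\le s}\|h_T\|$. The optimality condition reads

$$h+Eh=X^\top\nu-\lambda z,\qquad z\in\partial\|\hat w\|_1. \tag{3.1}$$

The entries of the right side are at most $3\lambda/2$ in modulus.

Comparing the objective at $\hat w$ and $w^*$ gives $\|h_{J(w^*)^c}\|_1\le3\|h_{J(w^*)}\|_1$, so $\|h\|_1\le4\sqrt sH$. Split $h$ into blocks of $s$ entries in decreasing order of magnitude. Their norms sum to at most $H+\|h\|_1/\sqrt s\le5H$. Hence

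$$\|(Eh)_T\|\le5\delta H\quad\text{for all }|T|\le s. \tag{3.2}$$

By (3.1), $H\le\frac32\lambda\sqrt s+5\delta H$, so $H\le2\lambda\sqrt s$. Also $\|Xh\|^2\le\frac32\lambda\|h\|_1\le12\lambda^2s$.

If $j$ is falsely selected, then $z_j=\operatorname{sgn}h_j$, and (3.1) gives $z_j(Eh)_j\le-\lambda/2$. By (3.2), any set $T$ of at most $s$ such indices has $|T|\le400\delta^2s<s$. This proves the first bound. ■

**Corollary 3.1** (Thresholded Lasso). *On the same event, set to zero the entries of $\hat w$ of modulus at most $2\lambda\sqrt s$. The resulting vector $\tilde w$ has no false selections, and $\|X(\tilde w-w^*)\|\le 20\sigma s\sqrt{\log d}$.*

**Proof.** The vector $\tilde w-w^*$ is supported in $J(w^*)$ and has entries of modulus at most $4\lambda\sqrt s$. ■

## 4 Lower Bounds

By rescaling, we take $\sigma=1$ in the lemmas and proofs. We use the following notation.

- $V_S$ is the span of the columns indexed by $S$, $P_S$ is the orthogonal projection onto it, and $P_S^\perp=I-P_S$. The Euclidean unit ball is $\mathbb B$.
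- For a compact convex set $C$ and a set $T$ of coordinates, $C_T$ is the projection of $C$ on those coordinates. An *extreme $T$-slice* of $C$ is a set $\{p\in C:p_T=q\}$, where $q$ is an extreme point of $C_T$. For $T=\emptyset$ it is $C$ itself.
- For numbers $a_i$, we write $a^I=\prod_{i\in I}a_i$.

We also use that a 1-Lipschitz function of $\nu$ has variance at most one, and deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/2}$.

The plan is to attach a convex body to the regularizer and to follow the volumes of $b$-dimensional projections of its extreme slices, where $b$ is slightly larger than $m$. If there are few false selections, fixing about $\sqrt{nb}$ more coordinates reduces the smallest such volume, suitably weighted, by a factor $e^b$. The error bounds these volumes from above and the noise bounds them from below. So the reduction can happen only logarithmically many times.

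The first lemma extends the volume formula for zonotopes [11], which is the case of a cube. The proof uses the usual generic lifting.

**Lemma 4.1.** *Let $C\subset\mathbb R^B$ be compact and convex, and let $\beta$ be a $b\times|B|$ matrix. Suppose that, for each $I\subseteq B$ of size $b$, every extreme $(B\setminus I)$-slice of $C$ has $b$-dimensional volume at least $v_I$. Then*

$$\operatorname{vol}(\beta C)\ge\sum_{|I|=b}|\det\beta_I|\,v_I .$$

**Proof.** Fix $\zeta\in\mathbb R^B$. For each $I$ with $\det\beta_I\ne0$, there is a unique $\alpha(I)\in\mathbb R^b$ such that $w(I)=\zeta+\beta^\top\alpha(I)$ vanishes on $I$. The map $\zeta\mapsto w(I)$ is a linear surjection onto $\mathbb R^{B\setminus I}$. So, for almost every $\zeta$, each $w(I)$ has no other zero entry and has a unique maximizer on $C_{B\setminus I}$.

For such a $\zeta$ the points $\alpha(I)$ are distinct. The face $C(I)$ of $C$ on which $w(I)$ is maximized is an extreme $(B\setminus I)$-slice, so $\operatorname{vol}(\beta C(I))\ge|\det\beta_I|v_I$. If $p\in C(I)$ and $p'\in C(I')$, then

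$$\langle\beta p-\beta p',\alpha(I)-\alpha(I')\rangle=\langle p-p',w(I)-w(I')\rangle\ge0.$$

Thus any two of the sets $\beta C(I)$ are separated by a hyperplane, and their volumes add. ■

The second lemma is the only place where $d\ge2n$ is used. It can be viewed as a determinantal version of the Welch bound. The weights come from the scaling theorem of Barthe and Forster [2, 7].

**Lemma 4.2.** *Let $d\ge2n$ and let Assumption 2.2 hold. There are a set $U$ of indices, with $s<|U|\le2n$, and positive weights $(a_j)_{j\in U}$ with the following property.*

*Let $T,A\subset U$ be disjoint, with $|A|=b=2k\ge2$, and let $\ell>0$ satisfy $|T|+b+2\ell\le s$. Then there is $B\subseteq U\setminus T$ with $|B|\le b+2\ell$ and*

$$\sum_{I\subseteq B,\ |I|=b}|\det\beta_I|\,a^I\ \ge\ \Big(\frac{\kappa^2\ell}{4\sqrt{nb}}\Big)^{b/2}a^A. \tag{4.1}$$

*Here $\beta_{ij}$, for $i\in A$ and $j\in B$, is the coefficient of $X_j$ in the least squares regression of $X_i$ on $X_{T\cup B}$.*

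**Proof.** Take $U$ and $a$ from Lemma 5.1 in the appendix. The orthogonal projection $\Pi$ onto the kernel of $X_U\operatorname{diag}(a)$ then has all diagonal entries equal to $1/2$. The columns in $U$ are dependent, so $|U|>s$.

The $2k$ eigenvalues of $\Pi_{AA}$ lie in $[0,1]$ and sum to $k$. By Schur concavity, their $k$-th elementary symmetric function is at least one. This function is a sum of at most $4^k$ principal minors. So some $A_1\subset A$ of size $k$ has $\det\Pi_{A_1A_1}\ge4^{-k}$.

Put $A_2=A\setminus A_1$ and $\Gamma=\Pi_{A_1A_1}^{-1/2}\Pi_{A_1U}$. Then

$$\Gamma\Gamma^\top=I_k,\qquad\det\Gamma_{A_1}\ge2^{-k},\qquad\Gamma\operatorname{diag}(a)X_U^\top=0. \tag{4.2}$$

The column norms $\gamma_j$ of $\Gamma$ satisfy $\sum_j\gamma_j^2=k$, and hence $\sum_j\gamma_j\le\sqrt{nb}$.

Let $B_0\subseteq U\setminus(T\cup A)$ have size at most $2\ell$. Put $Z=P^\perp_{T\cup A_2\cup B_0}X$ and $U'=U\setminus(T\cup A\cup B_0)$. By (4.2),

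$$\Gamma_{A_1}\operatorname{diag}(a_{A_1})Z_{A_1}^\top Z_{A_1}=-\Gamma_{U'}\operatorname{diag}(a_{U'})Z_{U'}^\top Z_{A_1}.$$

Assumption 2.2 gives $\det Z_{A_1}^\top Z_{A_1}\ge\kappa^{2k}$. The Cauchy–Binet formula and Hadamard's inequality now yield

$$(\kappa^2/2)^k\,a^{A_1}\le\sum_{I\subseteq U',\ |I|=k}\gamma^Ia^I\,|\det Z_{A_1}^\top Z_I|. \tag{4.3}$$

Let $\beta(B)$ denote the regression matrix for the set $B$, and consider $B=A_2\cup B_0\cup I$. Its rows indexed by $A_2$ are coordinate vectors. Its $(A_1,I)$ block is $Z_{A_1}^\top Z_I(Z_I^\top Z_I)^{-1}$. Since $\det Z_I^\top Z_I\le1$,

$$|\det Z_{A_1}^\top Z_I|\le|\det\beta(A_2\cup B_0\cup I)_{A_2\cup I}|. \tag{4.4}$$

Finally, let $t=\ell/\sqrt{nb}$. Let $\mu$ be the law of a random subset of $U\setminus(T\cup A)$ which contains each $j$ independently with probability $t\gamma_j/(1+t\gamma_j)$. Its expected size is at most $\ell$, so its size is at most $2\ell$ with probability at least $1/2$. For disjoint $B_0$ and $I$ we have $t^k\gamma^I\mu(B_0)=\mu(B_0\cup I)$.

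Multiply (4.3) by $t^k\mu(B_0)a^{A_2}$, apply (4.4), and sum over $|B_0|\le2\ell$. This gives

$$\frac12\Big(\frac{t\kappa^2}{2}\Big)^ka^A\le\sum_{|B_1|\le2\ell+k}\mu(B_1)\sum_{I\subseteq B_1,\ |I|=k}|\det\beta(A_2\cup B_1)_{A_2\cup I}|\,a^{A_2\cup I}.$$

Hence (4.1) holds for some $B=A_2\cup B_1$. ■

The third lemma turns the statistical hypothesis into geometry. False selections enter only through the compact sets

$$H_S=\bigcup_{|F|=m}\big(P_S^\perp V_F\big)\cap R\mathbb B .$$

For $\varepsilon\le1$, each $H_S$ has an $\varepsilon$-net of at most $(3dR/\varepsilon)^m$ points.

**Lemma 4.3.** *Let Assumption 2.1 hold and let $2\le b\le n$. Suppose that $\mathbb P(\mathcal S_\lambda(m,R))\ge e^{-b}$ whenever $M(w^*)\le s$. Then there is a nonempty compact convex set $K\subseteq(R+3\sqrt n)\mathbb B$ such that the following hold for all $|S|\le s$ and every orthogonal projection $P$ of rank $b$.*

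*(a) For each $u\in K$ there is $u'\in K$ with $P_Su'=P_Su$ and $PP_S^\perp u'\in P(H_S+3\sqrt b\,\mathbb B)$.*

*(b) Let $u_0$ be an extreme point of $P_SK$. With probability at least $e^{-2b}$, we have $\|P\nu\|\le3\sqrt b$ and $K$ meets $u_0+P_S^\perp\nu+H_S$.*

**Proof.** Let $G(y)$ be the optimal value of (2.2), and let $Q(y)=y-X\hat w$ be the residual. By the standard properties of proximal maps, $G$ is convex, $\nabla G=Q$, and both $Q(y)$ and $y-Q(y)$ are 1-Lipschitz.

For $\theta=Xw^*$ with $J(w^*)\subseteq S$, put $v_\theta=Q(\theta+\nu)-\nu=X(w^*-\hat w)$. This is a 1-Lipschitz function of $\nu$. On the success event, $\|v_\theta\|\le R$ and $P_S^\perp v_\theta\in H_S$. Let

$$\bar Q(\theta)=\mathbb E\,Q(\theta+\nu)=\mathbb E\,v_\theta.$$

Concentration of $\|v_\theta\|$ gives $\|\bar Q(\theta)\|\le R+\sqrt{2b}$.

Let $K$ be the intersection of $(R+3\sqrt n)\mathbb B$ with the closed convex hull of the range of $Q$. It contains all these points $\bar Q(\theta)$.

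For $\theta\in V_S$, the vector $Q(t\theta+\nu)$ is within $\|\nu\|+\sqrt n$ of $\bar Q(t\theta)$, so it is bounded in $t$. For every $x$, monotonicity gives $\langle Q(t\theta+\nu)-Q(x),t\theta+\nu-x\rangle\ge0$. Dividing by $t$ shows that $\langle Q(t\theta+\nu),\theta\rangle\to\sup_x\langle Q(x),\theta\rangle$. By dominated convergence,

$$\lim_{t\to\infty}\langle Q(t\theta+\nu),\theta\rangle=\lim_{t\to\infty}\langle\bar Q(t\theta),\theta\rangle=\max_{u\in K}\langle u,\theta\rangle. \tag{4.5}$$

To show (a), fix $\theta\in V_S$. The quantity $\|PP_S^\perp(v_\theta-\mathbb Ev_\theta)\|$ is 1-Lipschitz in $\nu$, and its mean is at most $\sqrt b$ by the variance bound. It exceeds $3\sqrt b$ with probability at most $e^{-2b}<e^{-b}$. Hence it is at most $3\sqrt b$ for some successful $\nu$, and

$$PP_S^\perp\bar Q(\theta)\in P(H_S+3\sqrt b\,\mathbb B).$$

Now let $u\in K$ and $\eta>0$. By (4.5), the convex function $\mathbb EG(\theta+\nu)-\langle u,\theta\rangle+\eta\|\theta\|$ has positive slope at infinity along every ray of $V_S$. It therefore has a minimizer $\theta_\eta\in V_S$, and $\|P_S(\bar Q(\theta_\eta)-u)\|\le\eta$. Take $u'$ to be a limit point of $\bar Q(\theta_\eta)$ as $\eta\to0$.

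To show (b), suppose first that $u_0$ is the unique maximizer of some $\theta\in V_S$ on $P_SK$. By the reverse Fatou lemma, with probability at least $e^{-b}$ success occurs at the signal $t\theta$ for infinitely many positive integers $t$. Also $\|\nu\|\le3\sqrt n$ except with probability $e^{-2b}$.

When both events occur, the corresponding points $Q(t\theta+\nu)=\nu+v_{t\theta}$ lie in $K$. By (4.5), any limit point $u$ of them has $P_Su=u_0$. It also has $P_S^\perp(u-\nu)\in H_S$. So $K$ meets $u_0+P_S^\perp\nu+H_S$ with probability at least $e^{-b}-e^{-2b}$.

Every extreme point is a limit of such exposed points [8, Thm. 18.6]. The same bound therefore holds for all extreme points, by compactness and the reverse Fatou lemma. Requiring $\|P\nu\|\le3\sqrt b$ costs another $e^{-2b}$, and $e^{-b}-2e^{-2b}\ge e^{-2b}$. ■

We can now prove the main result.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Consider the model (2.1) with $d\ge2n$, under Assumption 2.2. Let $R\ge1$ and $\Lambda=\log(2dR/\kappa)$, and let $m$ be an integer with*

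$$1\le m\le\frac{c\,\kappa^4s^2}{n\Lambda^3}. \tag{4.6}$$

*Then, for every $f$ satisfying Assumption 2.1 and every $\lambda>0$, there is $w^*$ with $M(w^*)\le s$ such that*

$$\mathbb P\big(\mathcal S_\lambda(m,R)\big)<d^{-2m}.$$

**Proof.** Let $b=2\lceil m\Lambda\rceil$. Then $b\le4m\Lambda\le s/2$ if $c$ is small. Suppose the conclusion fails. Since $d^{-2m}\ge e^{-b}$, Lemma 4.3 provides a set $K$. Put

$$\varepsilon=\kappa^2/\sqrt s,\qquad Y=X^\top K+[-\varepsilon,\varepsilon]^d .$$

Each $H_S$ has an $\varepsilon$-net of at most $e^{2m\Lambda}\le e^b$ points.

Let $T$ and $A$ be disjoint, with $|A|=b$ and $|T|+b\le s$. Let $C$ be an extreme $T$-slice of $Y$. Put $Z=P_T^\perp X_A$, let $P$ be the projection onto the range of $Z$, and define the ellipsoid

$$L=3\sqrt b\,Z^\top\mathbb B\subset\mathbb R^A.$$

The columns of $Z$ have norm at most one. Its singular values are at least $\kappa$, so $L\supseteq[-3\kappa,3\kappa]^A$.

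*Step 1: slices are large.* An extreme point of $Y_T$ has the form $X_T^\top u_0+e_T$, where $u_0$ is extreme in $P_TK$ and $\|e_T\|_\infty\le\varepsilon$. Thus $C_A$ contains $X_A^\top u+[-\varepsilon,\varepsilon]^A$ for every $u\in K$ with $P_Tu=u_0$.

Apply Lemma 4.3(b) with $S=T$, and round the element of $H_T$ to the net. By the pigeonhole principle, there is a fixed $x\in\mathbb R^A$ with

$$\mathbb P\big(Z^\top\nu\in L\cap(C_A-x)\big)\ge e^{-3b}.$$

The ball of radius $\sqrt b$ in $\mathbb R^b$ has volume at most $(2\pi e)^{b/2}$. So the density of $Z^\top\nu$ is at most $(3\sqrt e)^b/\operatorname{vol}L$. Since $3e^{7/2}<100$,

$$\operatorname{vol}\big(C_A\cap(x+L)\big)\ge100^{-b}\operatorname{vol}L\ge(\kappa/17)^b. \tag{4.7}$$

The Rogers–Shephard inequality [10] states that convex bodies $D,D'\subset\mathbb R^b$ satisfy

$$\operatorname{vol}(D+D')\operatorname{vol}(D\cap(-D'))\le\tbinom{2b}{b}\operatorname{vol}D\,\operatorname{vol}D'.$$

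With $D=C_A-x$ and $D'=2L$, this and (4.7) give

$$\operatorname{vol}(C_A+2L)\le800^b\operatorname{vol}C_A. \tag{4.8}$$

*Step 2: regression cannot expand slices much.* Let $B$ be disjoint from $T$, and let $S=T\cup B$ have size at most $s$. Define $\tilde\beta$ by $X_A^\top P_S=\tilde\beta X_S^\top$, and let $\beta$ consist of its columns indexed by $B$. By Assumption 2.2, the rows of $\tilde\beta$ have norm at most $1/\kappa$.

Take $p=X^\top u+e\in C$, with $u\in K$ and $\|e\|_\infty\le\varepsilon$. Let $u'$ be as in Lemma 4.3(a). Then $p'=X^\top u'+e$ also lies in $C$, and

$$\tilde\beta p_S=p'_A-Z^\top P_S^\perp u'+\tilde\beta e_S-e_A .$$

Here $Z^\top P_S^\perp u'\in Z^\top H_S+L$. The last two terms, together with the error from rounding to the net of $H_S$, have entries of modulus at most $\varepsilon\sqrt s/\kappa+2\varepsilon\le3\kappa$. Their sum therefore lies in $L$.

Since $p_T$ is constant on $C$, the set $\beta C_B$ is covered by $e^b$ translates of $C_A+2L$. By (4.8),

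$$\operatorname{vol}(\beta C_B)\le2200^b\operatorname{vol}C_A. \tag{4.9}$$

*Step 3: iteration.* Take $U$ and $a$ from Lemma 4.2. For real $j\in[b,s]$, define

$$\psi(j)=\inf\ \operatorname{vol}(C_A)/a^A .$$

The infimum runs over disjoint $T,A\subset U$ with $|A|=b$ and $|T|+b\le j$, and over extreme $T$-slices $C$ of $Y$.

Let $\ell=C_1\sqrt{nb}/\kappa^2$, where $C_1=4(2200e)^2$, and suppose $j+2\ell\le s$. Given $T$, $A$ and $C$ as in the definition of $\psi(j)$, choose $B$ by Lemma 4.2.

For $I\subseteq B$ of size $b$, an extreme $(B\setminus I)$-slice of $C$ is an extreme $((T\cup B)\setminus I)$-slice of $Y$. Also $|T\cup B|\le j+2\ell$. So Lemma 4.1 applies to $C_B$ with $v_I=a^I\psi(j+2\ell)$. Together with (4.1) and (4.9), it gives

$$2200^b\operatorname{vol}C_A\ge\operatorname{vol}(\beta C_B)\ge(2200e)^b\,a^A\,\psi(j+2\ell).$$

Therefore

$$\psi(j)\ge e^b\,\psi(j+2\ell). \tag{4.10}$$

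Let $A^*$ index the $b$ largest weights. The entries of points of $Y$ are at most $5R\sqrt n$ in modulus, so $\psi(b)\le(10R\sqrt n)^b/a^{A^*}$. By (4.7), $\psi(s)\ge(\kappa/17)^b/a^{A^*}$. Iterating (4.10), we obtain

$$\Big\lfloor\frac{s-b}{2\ell}\Big\rfloor\le\log\frac{170R\sqrt n}{\kappa}\le5\Lambda.$$

Hence $s\le24\ell\Lambda\le48C_1\sqrt{nm\Lambda^3}/\kappa^2$. This contradicts (4.6) when $c$ is small. ■

Let $m^*(X,s,R)$ be the least $m$ for which some $f$ satisfying Assumption 2.1 and some $\lambda$ give $\mathbb P(\mathcal S_\lambda(m,R))\ge3/4$ on every $s$-sparse target. Theorems 3.1 and 4.1 determine this number up to logarithms.

**Corollary 4.1** (Optimality of Lasso). *For the random design of Section 2.2, with high probability,*

$$\Big\lfloor\frac{c\,s^2}{n\log^3d}\Big\rfloor\le m^*(X,s,R)\le\frac{C\,s^2\log d}{n}$$

*for all $14\sqrt{s\log d}\le R\le d^{10}$, where $c$ and $C$ are absolute constants. The upper bound is attained by the $L_1$ norm.*

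In particular, when $n$ is of order $s\log d$, every convex regularizer with polynomial error has a target with order $s/\log^4d$ false selections or more. By Corollary 3.1, a nonconvex method has none.

Theorem 4.1 fixes $\lambda$ in advance, and its target may have small nonzero entries. On random designs both restrictions can be removed, at the cost of further logarithms and a weaker probability bound.

**Theorem 4.2.** *Let Assumption 2.3 hold, let $R\ge1$ and put $\Lambda=\log(2dR)$. There is $c>0$, depending only on $C_0$, such that the following holds if*

$$s\le\frac{cn}{\Lambda^4}\qquad\text{and}\qquad1\le m\le\frac{c\,s^2}{n\Lambda^7}.$$

*For every $f$ satisfying Assumption 2.1 and every $\tau>0$, there is $w^*$ with $M(w^*)\le s$, all of whose nonzero entries are at least $\tau$ in modulus, such that*

$$\mathbb P\Big(\bigcup_{\lambda>0}\mathcal S_\lambda(m,R)\Big)<\frac34 .$$

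**Proof.** Constants in this proof depend only on $C_0$. Suppose the conclusion fails, and take the set $K$ from Lemma 5.2 in the appendix. That lemma defines *descendants* of $K$, which are faces obtained by maximizing signed columns one after another.

The *width* of column $j$ on a descendant $K'$ is the length of the interval $\langle X_j,K'\rangle$. Widths are at most $2$, and they can only decrease as we descend. By Lemma 5.2(b) and Assumption 2.3, every descendant has a column of width at least $1/(12C_0R\sqrt n)$.

Let $K'$ be a descendant with support $S$ on which all widths are at most $W$. Call a column *wide* if its width exceeds $3W/4$. Let $\ell=\lfloor s/(2C_2\Lambda^2)\rfloor$. We claim that, if $|S|+\ell\le s$, then at most $\ell$ further steps reduce the number of wide columns by a factor $63/64$.

Granting the claim, $O(\log d)$ applications reduce the bound $W$ by a factor $3/4$. For a suitable constant $C_2$, at most $C_2\Lambda^2$ applications then bring all widths below $1/(12C_0R\sqrt n)$. They use at most $s/2$ columns, which gives a contradiction.

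To prove the claim, put $c_1=1/(8C_0)$ and $b=\lfloor c_1^2\ell^2/(256n)\rfloor$. For small $c$, the number $b$ is positive and of order $s^2/(n\Lambda^4)$. We also have $4m\le\ell$, $4m+b\le s$, $b\le d/64$ and $\delta\le1/2$.

By Lemma 5.2(a), there is $u_0\in K'\cap V_{S\cup F_0}$ with $|F_0|\le2m$. For each wide $j$, choose a sign $\eta_j$ such that

$$\max_{u\in K'}\eta_j\langle X_j,u-u_0\rangle>3W/8.$$

On any later descendant where $j$ is still wide, this maximum exceeds $W/8$.

Let $Z=P_S^\perp X$. Let $\alpha\in\mathbb R^d$ have independent random signs on a uniformly random set $A$ of size $b$, and zeros elsewhere. Put $g=Z^\top X\alpha$.

For a wide $j$ we have $\|Z_j\|\ge1/2$. By Assumption 2.3, with probability at least $1/3$, at least $b/4$ indices $i\in A$ satisfy $|\langle X_i,Z_j\rangle|\ge1/(2C_0\sqrt n)$. Given this, the Paley–Zygmund inequality and symmetry show that $\eta_jg_j\ge c_1\sqrt{b/n}$ with probability at least $3/32$. Also $\mathbb P(j\in A)\le1/64$. So we can fix $\alpha$ such that at least $1/64$ of the wide columns satisfy

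$$j\notin A,\qquad\eta_jg_j\ge c_1\sqrt{b/n}. \tag{4.11}$$

While some column satisfying (4.11) is still wide, descend by maximizing $\eta_jX_j$. It suffices to show that this stops before $\ell$ steps.

Suppose instead that $\ell$ steps are made, using a set $B$ of columns. The resulting descendant contains a point $u_1\in V_{S\cup B\cup F_1}$ with $|F_1|\le2m$. Since $u_1-u_0\perp V_S$, we can write

$$u_1-u_0=Z_D\gamma,\qquad D=(B\cup F_0\cup F_1)\setminus S.$$

The vector $p=X^\top(u_1-u_0)$ satisfies $\|p\|_\infty\le W$ and $p_D=Z_D^\top Z_D\gamma$. Moreover $\eta_jp_j>W/8$ for $j\in B$.

The Gram matrix of the columns $Z_j$ with $j\in(D\cup A)\setminus S$ is a Schur complement, so its spectrum lies in $[1-\delta,1+\delta]$. Since $\alpha$ vanishes on $B$ and $|D\setminus B|\le4m$,

$$\|\gamma-p_D\|\le3\delta\sqrt\ell\,W,\qquad\|g_D\|\le2\sqrt m+\delta\sqrt b .$$

Consequently,

$$bW\ge\langle\alpha,p\rangle=\langle g_D,\gamma\rangle\ge\frac{c_1\ell}{8}\sqrt{\frac bn}\,W-\big(2\sqrt m+\delta\sqrt b\big)\big(2\sqrt m+3\delta\sqrt\ell\big)W.$$

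The first term on the right is at least $2bW$. The hypotheses give $m/b=O(c\Lambda^{-3})$, $\delta^2=O(c\Lambda^{-3})$ and $\delta^2\ell/b=O(\Lambda^3)$. So the subtracted term is $O(\sqrt c)\,bW$, a contradiction for small $c$. ■

Both theorems concern the worst target for a given design, which is the setting of the oracle inequalities in [1, 4]. They do not conflict with [18], where the target is fixed before the design is drawn. Our proofs give no bound on the amplitude of the unfavorable target. The exact logarithmic factors, and whether the factor $\kappa^4$ can be removed, remain open.

## 5 Appendix

The first lemma is a form of the scaling theorem of [2, 7]. We include the short proof.

**Lemma 5.1.** *If $d\ge2n$, there are a nonempty set $U$ with $|U|\le2n$ and positive weights $a$ such that the projection onto the kernel of $X_U\operatorname{diag}(a)$ has all diagonal entries equal to $1/2$.*

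**Proof.** Among any $2n$ columns, choose a minimal nonempty set $U$ with $|U|\ge2\dim V_U$. Every nonempty proper subset $U'$ then has $2\dim V_{U'}\ge|U'|+1$. It follows that $|U|=2\dim V_U$. Consider

$$\Phi(t)=\log\det\Big(\sum_{j\in U}e^{t_j}X_jX_j^\top\Big)-\frac12\sum_{j\in U}t_j,$$

with the determinant taken on $V_U$. This function is unchanged when a constant is added to all $t_j$, so we may assume $\min_jt_j=0$.

Apply the Cauchy–Binet formula and keep only the basis chosen greedily in decreasing order of $t_j$. With $U_x=\{j:t_j>x\}$, this gives

$$\Phi(t)\ge\int_0^\infty\Big(\dim V_{U_x}-\frac{|U_x|}{2}\Big)dx-\text{const}\ge\frac12\max_jt_j-\text{const}.$$

So $\Phi$ has a minimizer. Put $a_j=e^{t_j/2}$ there. The equation $\nabla\Phi=0$ says that the projection onto the row space of $X_U\operatorname{diag}(a)$ has diagonal entries $1/2$. The same then holds for the complementary projection. ■

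For a compact convex set $K$, let $K(\theta)$ be the face on which $\langle\cdot,\theta\rangle$ is maximized.

**Lemma 5.2.** *Assume the hypotheses of Theorem 4.2, and suppose that its conclusion fails for some $f$ and $\tau$. Then there are a compact convex set $K\subseteq\{u:\|X^\top u\|_\infty\le1\}$ and a signed column $\theta_1$ with the following property.*

*Let $\theta_2,\dots,\theta_k$ be signed columns, let $S$ be the set of indices of $\theta_1,\dots,\theta_k$, and suppose $|S|\le s$. Call $K'=K(\theta_1)(\theta_2)\cdots(\theta_k)$ a descendant with support $S$. Then*

*(a) $K'$ meets $V_{S\cup F}$ for some $F$ with $|F|\le2m$;*

*(b) the diameter of $K'$ is at least $1/(12R)$.*

**Proof.** Let $\mathcal V_S=\bigcup_{|F|=m}V_{S\cup F}\cap R\mathbb B$. Call a closed set $N\subseteq\mathbb R^n$ *$S$-large* if $\nu+\mathcal V_S$ meets $N$ with probability at least $3/4$. Since $s+m<n$, the set $\{0\}$ is not $S$-large.

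We use the following limit principle, which follows from compactness of $\mathcal V_S$ and the reverse Fatou lemma. If the sets $N_l$ are $S$-large, and a closed set $N$ contains all limit points of sequences $r_l\in N_l$, then $N$ is $S$-large.

By Assumption 2.3, $X$ has rank $n$. So $f$ is not constant, since otherwise all residuals would vanish. Hence $\mu_t=\max_{\|w\|_1\le t}f(w)$ tends to infinity.

Choose a sequence $t\to\infty$ along which this maximum is attained at $te$, for one signed coordinate vector $e$. Passing to a subsequence, the sets $\Omega_t=\{w:f(tw)\le\mu_t\}$ converge in the Painlevé–Kuratowski sense [9, Thm. 4.18]. Their limit $\Omega$ is closed and convex, and contains the unit $L_1$ ball.

We have $2e\notin\Omega$. Indeed, suppose $w_t\in\Omega_t$ tend to $2e$. For large $t$ we have $f(0)<\mu_t$ and $\|2e-w_t\|_1<1$, so $f(t(2e-w_t))<\mu_t$. Convexity then gives $f(te)<\mu_t$, which is false.

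Define

$$K=\{u:\langle u,Xw\rangle\le1\text{ for all }w\in\Omega\},\qquad\theta_1=Xe.$$

Let $w\notin\Omega$ be supported in $S$. For large $t$, the nonzero entries of the target $tw$ are at least $\tau$ in modulus. On success for any $\lambda$, we have $\|\hat w/t-w\|\le2R/t$. Thus $\hat w/t\notin\Omega_t$ for large $t$, that is, $f(\hat w)>\mu_t$.

The residual $r$ lies in $\nu+\mathcal V_S$ and satisfies $X^\top r\in\lambda\partial f(\hat w)$. Therefore $\langle r,X(w'-\hat w/t)\rangle\le0$ for all $w'\in\Omega_t$. In the limit, the cone

$$N(w)=\{r:\langle r,Xw'\rangle\le\langle r,Xw\rangle\text{ for all }w'\in\Omega\}$$

is $S$-large. Moving along a ray, the same holds for every boundary point $w$ of $\Omega$ supported in $S$.

For such a boundary point, any nonzero $r\in N(w)$ has $\langle r,Xw\rangle\ge\|X^\top r\|_\infty>0$, and $r/\langle r,Xw\rangle\in K$. Hence $\max_K\langle\cdot,Xw\rangle=1$ and $N(w)\subseteq\operatorname{cone}K(Xw)$. This has two consequences. First, $\max_K\langle\cdot,\theta_1\rangle\ge1/2$, because $2e\notin\Omega$. Second, $\operatorname{cone}K(\theta)$ is $S$-large for every $\theta\in V_S$ with $\max_K\langle\cdot,\theta\rangle>0$, because the corresponding ray leaves $\Omega$.

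For any compact convex set $K_0$, limit points of $K_0(\theta+\eta\theta')$ as $\eta\downarrow0$ lie in $K_0(\theta)(\theta')$. By induction and the limit principle, $\operatorname{cone}K'$ is $S$-large for every descendant $K'$ with support $S$.

With probability greater than $1/2$, we have $\|\nu\|\le2\sqrt n$ and $\|P_D^\perp\nu\|\ge\sqrt n/2$ for all $|D|\le2s$. This follows from concentration and a union bound, since $s\log d\le cn$. So we can fix such a $\nu$ for which

$$\pm\nu+v_\pm=\lambda_\pm u_\pm,\qquad v_\pm\in\mathcal V_S,\quad u_\pm\in K',\quad\lambda_\pm>0.$$

Both $v_+$ and $v_-$ lie in $V_{S\cup F}$ for some $|F|\le2m$. The point

$$\frac{\lambda_+u_++\lambda_-u_-}{\lambda_++\lambda_-}=\frac{v_++v_-}{\lambda_++\lambda_-}$$

proves (a). Since $\|u_+\|\ge\langle u_+,\theta_1\rangle\ge1/2$, we have $\lambda_+\le6R\sqrt n$. Projecting orthogonally to $V_{S\cup F}$ gives $\|u_+-u_-\|\ge\sqrt n/(2\lambda_+)\ge1/(12R)$, which is (b). ■
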